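# The fastest closed path of given length for minimum-time velocity planning with symmetric acceleration bounds

Claude

*Autonomous unpublished manuscript*

**Keywords:** Optimization; Motion planning; Minimum-time problems; Isoperimetric inequalities

**Abstract.** Minimum-time velocity planning assigns a travel time to every path. We ask which closed path of length $L$ has the smallest one, for a periodic motion with longitudinal acceleration in $[-A,A]$, normal acceleration at most $N$, and no speed limit. The problem is solved for all $A,N>0$ and in every dimension $d\ge2$. The circle is never optimal. There is a constant $\lambda^*\in(9.15,9.25)$ such that, for $A/N<\lambda^*$, the only optimal path is an oval made of four arcs of logarithmic spiral, with lap time $\sqrt{(8L/A)\tanh(\pi A/(4N))}$. For $A/N>\lambda^*$ every optimal path contains exactly one straight segment, and it beats the oval by a relative margin below $10^{-6}$.

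## 1. Introduction

The motion of an autonomous vehicle is often planned by choosing a path first and a velocity profile afterwards. The second step is well understood. Consolini, Locatelli, Minari and Piazzi [1] bound the speed and, separately, the longitudinal and normal accelerations, and compute the optimal discretized profile in linear time. The continuous problem is treated in [2] and an extension to manipulators in [3]. Velenis and Tsiotras [4] and Frego et al. [5] give semi-analytical solutions for related vehicle models. In all these works the profile is optimized on an assigned path.

Less is known about how the minimum time depends on the path. Carozza et al. [6] and Johnson [7] optimize paths through prescribed points under a bound on the norm of the acceleration. Aftalion and Martinon [8] and Aftalion and Trélat [9] study the shape of athletic tracks for a model of a runner. To our knowledge, the fastest closed path of given length has not been sought for the constraints of [1].

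In this paper that path is determined, assuming equal limits for acceleration and braking and no speed limit. Under a bound on the norm of the acceleration the answer would be the circle (Remark 1). With separate bounds it pays to turn at low speed and cover distance at high speed, and the difficulty is that the path must close. We show that every optimal path belongs to an explicit one-parameter family, and that central symmetry is lost at a single critical ratio of the two bounds.

The proof uses Pontryagin's maximum principle [10] and Reshetnyak's majorization theorem [11]. Proposition 4 adapts the rearrangement comparisons of Korneichuk [12], which belong to the theory of Bohr–Favard and Kolmogorov inequalities, to functions with Lipschitz logarithm.

*Paper organization:* Section 2 states the problem and Section 3 constructs the candidate paths. The main results, Theorems 1 and 2, are in Section 4. Sections 5 and 6 contain examples and conclusions. The proofs are collected in Section 7.

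*Notation:* Throughout,
$$\lambda=A/N,\qquad c=2\lambda,\qquad V=e^{\pi c/4}.$$
A dot denotes a time derivative, and $r_+=\max\{r,0\}$. The *heading* $\theta$ of a planar motion is the angle of its velocity with the $x$-axis. A $G^2$-path has continuous unit tangent and curvature.

## 2. Motivation and problem formulation

On a path with curvature $k$, the acceleration constraints of [1] with symmetric longitudinal limits read $|\dot v|\le A$ and $v^2|k|\le N$. We consider a vehicle that runs repeatedly around a closed path, of which only the length is assigned.

**Problem 1** (*Fastest lap*)**.** Given $L,A,N>0$ and $d\ge2$, minimize $T$ over the $T$-periodic maps $\mathbf x:\mathbb R\to\mathbb R^d$ with Lipschitz velocity $\mathbf u=\dot{\mathbf x}$ and speed $v=|\mathbf u|$ such that
$$\int_0^Tv\,dt=L,\tag{1}$$
$$|\dot v|\le A\quad\text{a.e.},\tag{2}$$
$$|\dot{\mathbf u}|^2-\dot v^2\le N^2\quad\text{a.e.}\tag{3}$$

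The left side of (3) is the squared normal acceleration. A nonconstant periodic motion satisfying (2) and (3) is called a *lap*. Self-intersections, stops, and corners taken at rest are allowed.

The scaling $\mathbf x(t)\mapsto\sigma^2\mathbf x(t/\sigma)$ preserves (2), (3) and the quantity
$$J=\frac{4L}{AT^2}.\tag{4}$$
Hence Problem 1 amounts to maximizing $J$ over all laps. A *copy* of a lap is its image under an isometry, a scaling and a time shift.

**Remark 1.** The best lap on a circle takes $\sqrt{2\pi L/N}$. If (2) and (3) are replaced by $|\dot{\mathbf u}|\le N$, this is optimal: since $\mathbf u$ has zero mean, Wirtinger's inequality gives $L^2\le T\int|\mathbf u|^2\le N^2T^4/(4\pi^2)$.

## 3. Spiral laps

Choose units in which $N=1$, so that $A=\lambda$. For $\alpha\in[0,\pi/2]$ define a planar convex lap $\Gamma_\alpha$ as follows.

While the heading grows from $0$ to $\pi$, the speed is $v=e^{\lambda|\theta-\alpha|}$ and the radius of curvature is $v^2$. This gives arcs of logarithmic spiral on which (2) and (3) are equalities. For $\theta\in[\pi,2\pi]$, set $v(\theta)=v(2\pi-\theta)$, again with radius $v^2$. The curve ends at its initial height, at distance $2\ell$ to the left of its starting point, where
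$$\ell=-\int_0^\pi v^2\cos\theta\,d\theta=\frac{c\,\big(e^{c(\pi-\alpha)}-e^{c\alpha}+2\cos\alpha\big)}{1+c^2}\ge0.\tag{5}$$
The gap is closed by a straight segment, with full acceleration on its first half and full braking on its second.

The speed $v_t$ at heading $\pi$ and the speed $v_b$ at the midpoint of the segment satisfy
$$v_t^2=e^{c(\pi-\alpha)},\qquad v_b^2=e^{c\alpha}+c\ell=\frac{e^{c\alpha}+c^2e^{c(\pi-\alpha)}+2c^2\cos\alpha}{1+c^2}.\tag{6}$$
The speed passes through the values $v_b,1,v_t,1,v_b$ at rate $\pm\lambda$. Thus $T=2(v_b+v_t-2)/\lambda$ and $L=(v_b^2+v_t^2-2)/\lambda$, and the value of $J$ on $\Gamma_\alpha$ is
$$j(\alpha)=\frac{v_b^2+v_t^2-2}{(v_b+v_t-2)^2}.\tag{7}$$

The segment disappears only for $\alpha=\pi/2$. We call $\Gamma_{\pi/2}$ the *oval*. Its path is a centrally symmetric $G^2$-path made of four congruent spiral arcs. Since $j(\pi/2)=\frac12\coth(\pi\lambda/4)$, its copy of length $L$ has lap time
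$$T_{\rm o}=\sqrt{\frac{8L}{A}\tanh\frac{\pi A}{4N}}\;<\;\sqrt{\frac{2\pi L}{N}}.\tag{8}$$

## 4. The fastest lap

**Theorem 1.** *For all $L,A,N>0$ and $d\ge2$, the optimal value of Problem 1 is*
$$T^*=2\sqrt{\frac{L}{A\,\max_{0\le\alpha\le\pi/2}j(\alpha)}}.$$
*The optimal laps are exactly the copies of length $L$ of those $\Gamma_\alpha$ for which $j(\alpha)$ is maximal.*

**Theorem 2.** *There is a constant $\lambda^*\in(9.15,9.25)$ such that the following hold for Problem 1.*

(i) *If $A/N<\lambda^*$, then $T^*=T_{\rm o}$ and only copies of the oval are optimal.*

(ii) *If $A/N=\lambda^*$, then $T^*=T_{\rm o}$, and this value is also attained by a lap with a straight segment.*

(iii) *If $A/N>\lambda^*$, then every optimal path has exactly one straight segment, and $T^*<T_{\rm o}<(1+10^{-6})\,T^*$.*

**Proofs of the results.** Propositions 1–8 of Section 7 show that optimal laps exist and that each is a copy of some $\Gamma_\alpha$. With (4) and (7), this proves Theorem 1. Theorem 2 is proved in Section 7.2.

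**Remark 2.** The infimum over closed $G^2$-paths is also $T^*$. Indeed, mollify the arc-length parametrization of an optimal path and multiply its speed profile by $1-\varepsilon$. The curvature bound $N/v^2$ is continuous, so a fine enough mollification satisfies (2) and (3). The infimum is attained if and only if $A/N\le\lambda^*$, because the curvature of $\Gamma_\alpha$ jumps when $\alpha<\pi/2$.

**Remark 3.** If a speed limit is added, $T^*$ remains a lower bound. It is exact when the limit is at least the peak speed of an optimal lap.

## 5. Examples

**Example 1.** Take the length and limits of Example 1 in [1]: $L=90$ m, $A=1.5$ m s$^{-2}$, $N=1$ m s$^{-2}$. A lap takes $23.78$ s on the circle and $19.92$ s on the oval, a saving of 16%. By Theorem 2, no closed path of this length is faster. The speed ranges from $0.78$ to $8.25$ m s$^{-1}$, so the speed limit of $30$ m s$^{-1}$ used in [1] is inactive. On the oval, the optimal profile coincides everywhere with the bound $\sqrt{N/|k|}$, which the forward and backward iterations of [1] leave unchanged.

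**Example 2.** Take $A/N=10$ and $\alpha=\pi/2-\frac1{10}\log\frac32$. The segment makes up about 40% of $\Gamma_\alpha$. This lap is faster than the oval of the same length, by a relative amount of about $10^{-7}$.

## 6. Conclusions

For symmetric longitudinal limits and no active speed limit, the fastest closed paths of given length have been classified. Formula (8) is the sharp lower bound on the lap time exactly when $A/N\le\lambda^*\approx9.2$, and it is accurate to one part in a million for every ratio. Unequal limits for acceleration and braking, and active speed limits, remain open.

## 7. Proofs

Set $N=1$, and call a lap *optimal* if it maximizes $J$. Comparison with the oval shows that an optimal lap has $J>1/2$. On an interval where $v>0$, let $\boldsymbol\tau=\mathbf u/v$. There, (3) is equivalent to
$$\angle\big(\boldsymbol\tau(t_1),\boldsymbol\tau(t_2)\big)\le\int_{t_1}^{t_2}\frac{dt}{v}\qquad(t_1<t_2).\tag{9}$$

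**Proposition 1.** *Optimal laps exist, and their speed never vanishes.*

**Proof.** Fix $T=1$. The velocities have zero mean and a common Lipschitz constant. Conditions (2) and (9) pass to uniform limits, and $\dot{\mathbf u}=0$ a.e. on $\{v=0\}$. Existence follows from the Arzelà–Ascoli theorem.

A lap on a line covers $L/2$ in each direction by rest-to-rest runs. Each direction takes time at least $\sqrt{2L/\lambda}$, so $J\le1/2$. Hence the velocities of an optimal lap span a subspace $W$ of dimension at least two. Since $\int\mathbf u=0$, they lie in no closed half-space of $W$ bounded by a hyperplane through $0$. So finitely many nonzero velocities $\mathbf u(t_i)$ positively span $W$.

Suppose $v(t_0)=0$. For small $\varepsilon$, the component of $\{v<\varepsilon\}$ containing $t_0$ has duration $\Delta\ge2\varepsilon/\lambda$. Let $\varphi\le\pi$ be the angle between the velocities at its ends. Replace this piece by full braking followed by full acceleration, turning through $\varphi$ in a plane of $W$ with normal acceleration $1$. The new piece lasts
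$$2\varepsilon(1-e^{-\lambda\varphi/2})/\lambda\le(1-1/V)\Delta .$$
Both pieces have length at most $\varepsilon\Delta$. The path can therefore be closed again by inserting uniform straight motions at the times $t_i$, with total duration $O(\varepsilon\Delta)$. Then $T$ decreases by at least $(1/V-O(\varepsilon))\Delta$, and $L$ by at most $\varepsilon\Delta$. For small $\varepsilon$ this increases $J$, a contradiction. ∎

We use Reshetnyak's theorem [11] in the following form. For every closed rectifiable curve $\mathbf x(s)$ in $\mathbb R^d$ there is a closed planar convex curve $\tilde{\mathbf x}(s)$ of the same length, possibly a doubly covered segment, such that $|\tilde{\mathbf x}(s)-\tilde{\mathbf x}(s')|\ge|\mathbf x(s)-\mathbf x(s')|$ for all $s,s'$. Both curves are parametrized by arc length.

**Proposition 2.** *For every optimal lap there is a planar convex optimal lap with the same speed profile $v(s)$. If the latter is a copy of $\Gamma_\alpha$, so is the former.*

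**Proof.** Let $\bar k$ be the maximum of $v^{-2}$ on $I=[s-\varepsilon,s+\varepsilon]$. Then
$$|\mathbf x(s+\varepsilon)-\mathbf x(s-\varepsilon)|^2=4\varepsilon^2-\tfrac12\iint_{I^2}|\boldsymbol\tau(s_1)-\boldsymbol\tau(s_2)|^2\ge4\varepsilon^2-\tfrac43\bar k^2\varepsilon^4 .$$
The same lower bound holds for $\tilde{\mathbf x}$. By the parallelogram law,
$$|\tilde{\mathbf x}(s+\varepsilon)-2\tilde{\mathbf x}(s)+\tilde{\mathbf x}(s-\varepsilon)|^2\le\tfrac43\bar k^2\varepsilon^4,$$
so $\tilde{\mathbf x}$ has a Lipschitz tangent. Where its curvature $\tilde k$ exists, its squared chord is $4\varepsilon^2-\frac43\tilde k^2\varepsilon^4+o(\varepsilon^4)$. Hence $|\tilde k|\le v^{-2}$ a.e., which proves the first claim.

For the second, put $s=0$ at the point of $\Gamma_\alpha$ with heading $\pi$. For $|s|\le L/2$, let $\varphi(s)$ and $\tilde\varphi(s)$ be the angles between the tangents at $0$ and $s$ on the two paths. By (9),
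$$\varphi(s)\le\min\Big\{\pi,\Big|\int_0^sv^{-2}\Big|\Big\}=\tilde\varphi(s).$$
Closure gives $\int\cos\varphi=\int\cos\tilde\varphi=0$, so $\varphi=\tilde\varphi$. Thus, on each side of $s=0$, the tangent follows half a great circle to $-\boldsymbol\tau(0)$ and stays there. Closure forces the two half circles to be opposite, so the paths are congruent. ∎

From now on the lap is optimal, planar, convex and counterclockwise, with coordinates $(x,y)$. We scale it so that $T=2L$.

**Proposition 3.** *Either the normal acceleration equals $1$ a.e., or the following holds after a rigid motion. The path has exactly one straight segment, which has heading $0$ and lies on $y=0$. Elsewhere the normal acceleration equals $1$. There are a constant $p>0$ and a periodic $C^1$ function $\eta$ such that, with $a=v(1+p\cos\theta)$ and $b=py/v$,*
$$a+b+\lambda|\eta|=1,\qquad v\dot\eta=b-a,\qquad \dot v=\lambda\operatorname{sign}\eta\ \text{ where }\eta\ne0.\tag{10}$$

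**Proof.** For fixed $T$, the lap maximizes $\int v\,dt$ subject to
$$\dot x=v\cos\theta,\quad\dot y=v\sin\theta,\quad\dot v=\lambda u_1,\quad\dot\theta=u_2/v,\quad|u_1|,|u_2|\le1,$$
with $x,y,v$ periodic and $\theta(T)=\theta(0)+2\pi$. The maximum principle [10] gives multipliers, not all zero: a number $\nu\in\{0,1\}$, a constant costate of $(x,y)$, which we rotate to $(p,0)$ with $p\ge0$, and periodic costates $\eta,\mu$ of $v,\theta$. The controls maximize
$$v(\nu+p\cos\theta)+\lambda\eta u_1+\mu u_2/v,$$
and the maximum is a constant $H$.

Since $u_2\ge0$, we have $\mu\ge0$, and $u_2=1$ where $\mu>0$. Put $a=v(\nu+p\cos\theta)$ and $b=\mu/v$. Then $H=a+b+\lambda|\eta|$, and the adjoint equations are $\dot\mu=p\dot y$ and $v\dot\eta=b-a$. Hence
$$\frac{d}{dt}(v\eta)=H-2a.\tag{11}$$
Integration over a period gives $HT=2\nu L$, that is, $H=\nu$. If $\nu=0$, evaluating $H$ at heading $0$ gives $p=0$, and then $\mu=\eta=0$, which is excluded. So $H=\nu=1$.

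If $p=0$, then $\mu$ is constant. It is positive, since otherwise $\dot\eta\equiv-1$. If $p>0$, normalize $\min y=0$, so that $\mu=\mu_0+py$ with $\mu_0\ge0$. In both cases $\mu>0$ a.e., unless $p>0$, $\mu_0=0$ and the path meets $y=0$ in a segment. ∎

**Proposition 4.** *If the normal acceleration equals $1$ a.e., the lap is a copy of the oval.*

**Proof.** As a function of the heading, the radius of curvature $R=v^2$ satisfies
$$|(\log R)'|\le c,\qquad\int Re^{i\theta}d\theta=0,\qquad L=\int R\,d\theta,\qquad T=\int\sqrt R\,d\theta .$$
Let $R_*$ be the radius of curvature of the oval of the same length. The slope of $\log R_*$ alternates between $c$ and $-c$ on four equal arcs.

We need the simplest case of the Sturm–Hurwitz theorem. A continuous function orthogonal to $1,\cos\theta,\sin\theta$ vanishes if it is nonpositive on an arc and nonnegative on the complement. (Integrate it against a trigonometric polynomial of degree one with the same signs.)

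Let $\bar R$ be the common mean of $R$ and $R_*$, and let $S,S_*$ be the zero-mean primitives of $R-\bar R$ and $R_*-\bar R$. For $\min R_*<m<\max R_*$, the set $\{R_*>m\}$ consists of two arcs. Let $\sigma(m)>0$ be the integral of $R_*-\bar R$ over either of them. By symmetry, $S_*=\sigma(m)/2$ at their right ends. We claim that
$$R(\theta_0)=m\ \Longrightarrow\ |S(\theta_0)|\le\sigma(m)/2.\tag{12}$$
Translate $R_*$ so that $\theta_0$ is such a right end. The ratio $R/R_*$ equals $1$ at $\theta_0$, is nondecreasing where $R_*$ decreases, and is nonincreasing where $R_*$ increases. So over one period from $\theta_0$, the difference $R-R_*$ has the weak signs $+,-,+,-$ on four consecutive, possibly empty, intervals. If $S(\theta_0)>S_*(\theta_0)$, it follows that $\{S\le S_*\}$ is an arc or empty. Then $S\equiv S_*$ by the Sturm–Hurwitz theorem, a contradiction. This proves the upper bound in (12), and the reflection $\theta\mapsto-\theta$ gives the lower one.

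Next we show that
$$\Phi(m)=\int(R-m)_+\,d\theta-\int(R_*-m)_+\,d\theta\le0\quad\text{for all }m>0 .$$
The function $\Phi$ vanishes for small and for large $m$. Suppose its maximum is positive, and let $m_0$ be the largest maximizer. Its right derivative $|\{R_*>m\}|-|\{R>m\}|$ is never smaller than its left derivative, so both vanish at $m_0$. Thus $\{R>m_0\}$ and $\{R_*>m_0\}$ have equal measure. As $\Phi(m_0)>0$, this measure is neither $0$ nor $2\pi$, and
$$\Phi(m_0)=\int_{\{R>m_0\}}(R-\bar R)\,d\theta-2\sigma(m_0).$$
If $\{R>m_0\}$ is a single arc, (12) makes this negative. So the set has at least two components. For $m$ slightly above $m_0$, the function $R$ then crosses $[m_0,m]$ at least four times, whence
$$|\{m_0<R\le m\}|\ge\tfrac4c\log(m/m_0)=|\{m_0<R_*\le m\}| .$$
Therefore $\Phi$ is nondecreasing just after $m_0$, contrary to the choice of $m_0$.

By Taylor's formula and the equality of the means,
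$$\int\sqrt R\,d\theta-\int\sqrt{R_*}\,d\theta=-\frac14\int_0^\infty\Phi(m)m^{-3/2}\,dm\ge0 .$$
Optimality forces $\Phi\equiv0$, so $\max R=\max R_*$. Place both maxima at $\theta=0$. Then $R\ge R_*$ on $[-\pi/2,\pi/2]$, while on $[\pi/2,3\pi/2]$ the ratio $R/R_*$ is first nonincreasing and then nondecreasing. The Sturm–Hurwitz theorem gives $R=R_*$. ∎

### 7.1. Laps with a straight segment

Assume the second alternative of Proposition 3. Parametrize the curved part by $\theta\in[0,2\pi]$, so that $ds=v^2d\theta$ and $|d\log v/d\theta|\le\lambda$. Closure gives
$$\int_0^\pi\big(v^2(\theta)-v^2(2\pi-\theta)\big)\sin\theta\,d\theta=0,\qquad\int_0^{2\pi}v^2\cos\theta\,d\theta<0.\tag{13}$$
The *mirror lap* is obtained by reflecting in the $y$-axis and reversing time. This replaces $\theta$ by $2\pi-\theta$ and $\eta$ by $-\eta$, and preserves (10). We may therefore assume that $v_0:=v(0)\le v(2\pi)=:v_0'$.

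Below, "accelerates" and "brakes" mean $\dot v=\lambda$ and $\dot v=-\lambda$. On a curved arc with $\dot v=\pm\lambda$, differentiation shows that
$$(1+c^2)\,y-v^2(\pm c\sin\theta-\cos\theta)\ \text{ is constant}.\tag{14}$$
Set $q=y+v^2\cos\theta$, so that $dq=\cos\theta\,d(v^2)$. By (10),
$$G:=\lambda v|\eta|=v-v^2-pq\ge0.\tag{15}$$

**Proposition 5.** *We have $\lambda T<4$, $\;Y:=\max y<1/\lambda$, and $v^2<1+c^{-2}$ everywhere.*

**Proof.** Since $T=2L$, we have $J=1/(\lambda L)>1/2$. The first two bounds follow, as $Y\le L/2$.

Let $v$ attain its maximum $M$ at time $0$. For $|t|<M/\lambda$, write $M-\lambda|t|=Me^{-\lambda\varphi}$. Then $v(t)\ge Me^{-\lambda\varphi}$, and by (9) the heading has changed by at most $\varphi$. Over the times with $\varphi\le\pi/2$, the displacement along $\boldsymbol\tau(0)$ is therefore at least
$$2M^2\int_0^{\pi/2}e^{-c\varphi}\cos\varphi\,d\varphi>\frac{2cM^2}{1+c^2}.$$
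It is also at most $L/2<2/c$. ∎

**Proposition 6.** *On leaving the segment, the vehicle brakes until a zero of $\eta$ at a heading $\alpha\in(0,\pi/2)$ with $e^{\lambda\alpha}>c^2$. It then accelerates until the next zero, at a heading $\beta\in[2\alpha,4\pi/3)$. Moreover, $c>8$.*

**Proof.** On the segment, $\dot\eta=-(1+p)<0$. If $\eta$ were positive at its exit, the vehicle would accelerate along all of it, contrary to $v_0\le v_0'$. So $\eta<0$ just after $\theta=0$. Let $\alpha$ be the first positive zero of $\eta$, or $2\pi$ if there is none.

*Step 1: if $\alpha<\pi$, then $\eta>0$ on $(\alpha,2\alpha)$.* On $(0,\alpha)$ we have $G>0$ and, by (11), $dG/d\theta=\lambda v(2a-1)$. Both $v$ and $1+p\cos\theta$ decrease there. So $a(\alpha)\ge1/2$ would make $G$ increasing, contrary to $G(\alpha)=0$. Hence $a(\alpha)<1/2<b(\alpha)$, and $\eta$ becomes positive. As long as the vehicle accelerates and $0<\varphi<\alpha$, we have $v(\alpha+\varphi)=v(\alpha-\varphi)$ and
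$$q(\alpha+\varphi)-q(\alpha-\varphi)=-2c\sin\alpha\int_0^\varphi v^2(\alpha+\psi)\sin\psi\,d\psi\le0 .$$
Thus $G(\alpha+\varphi)\ge G(\alpha-\varphi)>0$.

*Step 2: $\alpha<\pi/2$.* Otherwise, by Step 1,
$$v(\theta)=\max\{v_0e^{-\lambda\theta},\,v(\pi)e^{-\lambda(\pi-\theta)}\}\le v(2\pi-\theta)\qquad(0\le\theta\le\pi),\tag{16}$$
and the first relation in (13) forces equality. Also $v(\pi-\theta)\le v(\pi/2)e^{\lambda(\pi/2-\theta)}=v(\theta)$ for $\theta\le\pi/2$. These facts contradict the second relation in (13).

*Step 3: $c>2$.* Let $D=v(\alpha)$, $E=e^{\lambda\alpha}<V$ and
$$h(\theta)=\frac{e^{c\theta}+c^2\cos\theta-c\sin\theta}{1+c^2}.$$
By (14), $q(\alpha)=D^2h(\alpha)$, so $G(\alpha)=0$ reads $1/D=1+ph(\alpha)$. The condition $G(0)\ge0$ reads $(1+p)ED\le1$. Hence $p(h(\alpha)-E)\ge E-1>0$. Since $(1+c^2)(h(\alpha)-E)<(E-1)(E-c^2)$, we obtain
$$E>c^2,\qquad p>(1+c^2)/V.\tag{17}$$

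On $[0,\pi/2]$ we have $h'=c(h-\cos\theta)\ge0$ and $(he^{-\lambda\theta})'=\lambda e^{-\lambda\theta}(h-2\cos\theta)$. So $he^{-\lambda\theta}$ starts at $1$, decreases and then increases. It exceeds $1$ at $\alpha$, hence also at $\pi/2$, which means $V-c/V>1+c^2$.

For $c\le2$ this is false. The function $(V-1-\pi c/4)/c^2$ increases with $c$, so $V\le1+0.79c+0.57c^2$. The tangent to $1/V$ at $c=1$ gives $1/V\ge0.81-0.36c$. Together they give $V-c/V<1+c^2$.

*Step 4: $\beta<4\pi/3$ and $c>8$.* On the accelerating arc, (14) gives
$$(1+c^2)y=v_0^2-2cD^2\sin\alpha+v^2(c\sin\theta-\cos\theta),\tag{18}$$
and $v\ge v_0$ for $\theta\ge2\alpha$. Since $c>2$, the right side would be negative at $\theta=4\pi/3$. So the arc ends at some $\beta\in[2\alpha,4\pi/3)$. By (17), $\beta>(8\log c)/c$.

Let $P=v(\beta)$ and $w=-\cos\beta-c^{-1}\sin\beta-c^{-2}$. By (18), $(1+c^2)q(\beta)\le-c^2P^2w$. If $w>0$, then $G(\beta)=0$, (17) and Proposition 5 give
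$$\frac{c^2w}{V}<1-\frac1P<\frac1{2c^2}.$$
Suppose $c\le8$. The function $V/(2c^4)$ is log-convex and below $0.151$ at $c=2$ and $c=8$, so $w<0.151$. This is contradicted in both ranges of $c$:

- If $2<c\le4$, then $\beta\in[2.77,4\pi/3]$. For $\beta\le\pi$ we get $w\ge0.93-0.19-0.25$, and for $\beta\ge\pi$ we get $w\ge0.5-0.25$.
- If $4\le c\le8$, then $\beta\in[2.07,4\pi/3]$ and $w\ge0.478-0.25-0.0625>0.16$. ∎

**Proposition 7.** *We have $p<0.1$. The function $\eta$ has exactly four zeros per period, all simple. Two are local maxima of $v$, with $v>0.88$, and two are local minima, with $v<0.033$.*

**Proof.** By Propositions 5 and 6, $Y<1/4$ and $v<1+1/128$.

We first find a zero $\theta_*\in(0,2\pi)$ of $\eta$ such that $a(\theta_*)\ge1/2$ and $v_*:=v(\theta_*)=v(\pi)e^{\lambda|\pi-\theta_*|}$. If $\eta(\pi)=0$ and $a(\pi)\ge1/2$, take $\theta_*=\pi$. Otherwise, by (10), the speed grows at full rate as $\theta$ moves away from $\pi$ in one of the two directions. Follow that direction to the first zero of $\eta$. There $\dot\eta\le0$, so $a\ge1/2$.

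This zero is met before the segment. Backwards, that holds because $\eta(\alpha)=0$. Forwards, the alternative is $v(2\pi-\theta)=v(\pi)e^{\lambda(\pi-\theta)}\ge v(\theta)$ on $[0,\pi]$, with strict inequality at $\alpha$, contrary to (13). For the bound on $p$ we may pass to the mirror lap and assume $\theta_*\le\pi$.

*Case I: $\theta_*\ge2\pi/3$.* From $1/2\le a\le v_*(1-p/2)$ we get $v_*>1/2$ and $p\le2-1/v_*$. From $a+b=1$ we get
$$1-v_*\le p\Big(\frac1{4v_*}-\frac{v_*}2\Big).$$
If $v_*\le1$, then $p\le1$ and the right side is below $1/4$. Thus $v_*>3/4$, which makes the right side negative, a contradiction. So $v_*>1$, and $p/4\le v_*-1<1/128$.

*Case II: $\theta_*<2\pi/3$.* Put $\rho=e^{-\lambda(\pi-\theta_*)}<e^{-\pi c/6}<0.016$. Then
$$Y\ge v_*^2\int_0^\pi e^{-c|\theta-\theta_*|}\sin\theta\,d\theta\ge v_*^2\,\frac{2c\sin\theta_*+e^{-c\theta_*}}{1+c^2}\ge14\rho v_*^2 .$$
For $\theta_*\ge\pi/3$, the last step uses $\sqrt3\,c\,e^{\pi c/6}>14(1+c^2)$. For $\theta_*\le\pi/3$, the numerator is at least $1$ and we use $e^{\pi c/3}>14(1+c^2)$. Both inequalities hold for $c\ge8$.

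Now $G(\pi)\ge0$ gives $pY\le\rho v_*+p\rho^2v_*^2$. Hence $pv_*\le1/(14-\rho)<0.072$ and $b(\theta_*)\le pY/v_*<0.017$. Since $1=a+b\le v_*+pv_*+0.017$, we get $v_*>0.91$ and $p<0.08$.

Thus $p<0.1$ in both cases. At every zero of $\eta$ we have $a+b=1$ and $ab=py(1+p\cos\theta)<0.0275$. So either $a>0.971$ or $a<0.029$. By (10) the zeros are simple, and they alternate between maxima of $v$ above $0.88$ and minima below $0.033$. The total variation of $v$ is at most $\lambda T<4$, so there are at most two maxima.

If $\beta$ were the only one, the vehicle would brake from $\beta$ through the segment until $\alpha$. Then $v_0<v_0'$, and equating the rise and fall of $\log v$ gives $\beta-\alpha>2\pi-\beta+\alpha$. So $\beta>\pi$, and (16) holds with strict inequality near $0$, contrary to (13). ∎

**Proposition 8.** *The lap is a copy of $\Gamma_\alpha$.*

**Proof.** No minimum of $v$ lies on the segment, where $\dot\eta<0$. By Proposition 7, the mirror lap leaves the segment at speed $v_0'$ and accelerates until a heading $\gamma\ge0$, with $\gamma=0$ if the second maximum lies on the segment. It then brakes to a speed $D'$ at a heading $\alpha'$, and accelerates to $P$ at the heading $\beta'=2\pi-\beta$. Put
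$$\xi=\log(v_0'/v_0)\ge0,\qquad\delta=\log(D'/D).$$
Since $\log v$ has slope $\pm\lambda$ on these arcs,
$$\alpha'-\alpha=\frac2c(c\gamma+\xi-\delta),\qquad c(\pi-\beta)=c\gamma+\xi-2\delta.\tag{19}$$

The constants in (14) on the two braking arcs are
$$K=v_0^2,\qquad K'=v_0'^2(1+2ce^{c\gamma}\sin\gamma).$$
On the accelerating arcs that follow, they are $F=K-2cD^2\sin\alpha$ and $F'=K'-2cD'^2\sin\alpha'$. These two arcs end at the same height, so
$$F'-F=2cP^2\sin\beta.\tag{20}$$
We show that (19) and (20) give opposite signs to $\pi-\beta$ unless the lap is symmetric.

First we bound $\gamma$. Since $v_0'\ge v_0>64D$, we have $e^{\lambda\gamma}<1.01/(64D)<P/D\le e^{\lambda\beta}$, so $\gamma<\beta$. Also $\beta'\ge\gamma+\lambda^{-1}\log(P/D')>\gamma+6/c$. Hence $\gamma<\pi-3/c$, and
$$2c\sin\gamma\ge c\min\{\gamma,\pi-\gamma\}\ge1-e^{-c\gamma}.$$
It follows that
$$\kappa:=\log(K'/K)\ge2\xi+c\gamma\ge0.\tag{21}$$

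Set $g_\pm(\theta)=1+p(c^2\cos\theta\pm c\sin\theta)/(1+c^2)$. The equation $G(\alpha)=0$ can be written in the two forms
$$\frac{pK}{1+c^2}=D\big(1-Dg_-(\alpha)\big),\qquad\frac{pF}{1+c^2}=D\big(1-Dg_+(\alpha)\big),$$
and the same holds for $K',F',D',\alpha'$. For $D<0.033$ and $p<0.1$, the partial derivatives of $\log(1-Dg_\pm(\alpha))$ with respect to $\log D$ and $\alpha$ are below $0.04$ in absolute value. So both $\kappa$ and $\log(F'/F)$ differ from $\delta$ by at most
$$0.04\big(|\delta|+|\alpha'-\alpha|\big)\le0.05|\delta|+0.01\kappa,$$
where we used (19), (21) and $c>8$. This gives $|\delta|\le1.07\kappa$, and then
$$\delta\ge0.93\kappa,\qquad\log(F'/F)\ge0.86\kappa .$$

If $\kappa>0$, then (20) gives $\beta<\pi$, whereas (19) gives $c(\pi-\beta)\le\kappa-1.86\kappa<0$. Hence $\kappa=0$. Then $\xi=\gamma=\delta=0$, $\alpha'=\alpha$ and $\beta=\pi$. The segment is entered and left at the same speed, so its maximum of $v$ is at the midpoint. This is the description of $\Gamma_\alpha$. ∎

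### 7.2. Proof of Theorem 2

For $c\le8$, Proposition 6 excludes a straight segment, so only the oval is optimal. Let $c\ge8$ and $\alpha=\pi/2-\varepsilon$, with $0<\varepsilon\le\pi/2$. Put
$$z=e^{-\lambda\varepsilon}\in[1/V,1),\qquad r=1-v_b/v_t,\qquad n=2-r-2z/V .$$
By (6),
$$r(2-r)=\frac{1-z^4-\omega}{1+c^2},\qquad\omega=\frac{2c^2z^2\sin\varepsilon}{V^2}.\tag{22}$$
Since $\varepsilon=2|\log z|/c$, we have $0\le\omega\le4cV^{-2}(1-z)<0.0002(1-z)$. Hence $0<r\le\min\{1/65,(1-z)/16\}$.

Formula (7) becomes $2j(\alpha)=1+r^2/n^2+4z/(Vn)$, while $2j(\pi/2)=1+2/(V-1)$. Therefore
$$2j(\alpha)-2j(\pi/2)=\frac{r^2}{n^2}-\frac{2(2-2z-r)}{(V-1)\,n}.\tag{23}$$
This difference has the sign of $\Xi-1$, where
$$\Xi(c,z)=\frac{(V-1)\,r^2}{2(2-2z-r)\,n}.$$

*Monotonicity.* Fix $z$. Then $\omega$ decreases with $c$, so (22) gives
$$\frac{\partial\log r}{\partial c}\ge-\frac{2c}{1+c^2}\cdot\frac{2-r}{2-2r}\ge-0.252 .$$
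For fixed $V$, the derivative of $\log\Xi$ with respect to $\log r$ is $2+r/(2-2z-r)+r/n$, which lies in $[2,2.05]$. The factor $V-1$ contributes at least $\pi/4$ to $\partial_c\log\Xi$, and the term $2z/V$ in $n$ contributes at least $-0.002$. Thus
$$\partial_c\log\Xi\ge\pi/4-2.05\cdot0.252-0.002>0 .$$
Moreover, $\Xi$ extends continuously by $0$ at $z=1$, and the interval $[1/V,1]$ grows with $c$. So $\Xi^*(c)=\max_z\Xi(c,z)$ is continuous and strictly increasing.

*Location of the threshold.* For $18\le c\le19$, (22) gives $r<0.0016$ and $r<0.0062(1-z)$. Hence $\Xi$ is within 1% of
$$\frac{V}{32(1+c^2)^2}\,f(z),\qquad f(z)=\frac{(1-z^4)^2}{1-z}.$$
The only critical point of $f$ in $(0,1)$ solves $7z^3=z^2+z+1$ and lies in $(0.67,0.68)$. Therefore
$$1.93<f(2/3)\le\max f\le(1-0.67^4)^2/0.32<2 .$$
The factor $V/(32(1+c^2)^2)$ is below $0.484$ at $c=18.3$ and above $0.541$ at $c=18.5$. So $\Xi^*(18.3)<1<\Xi^*(18.5)$, and the equation $\Xi^*(2\lambda^*)=1$ has a unique solution, which lies in $(9.15,9.25)$. With Theorem 1, this proves (i), (ii), and all of (iii) except the upper bound on $T_{\rm o}$.

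Finally, for $c>18.3$ we have $r<0.0015$ and $n>1.99$. By (23) and $2j(\pi/2)>1$,
$$\Big(\frac{T_{\rm o}}{T^*}\Big)^2=\frac{\max j}{j(\pi/2)}<1+6\cdot10^{-7}.\qquad∎$$
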